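# Network structure learning from one observation per uncertain intervention

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Gaussian Directed Acyclic Graph (DAG) model of Castelletti and Peluso (2022), each dataset comes from an intervention that replaces an unknown set of variables by zero-mean noise of unknown variance. We ask what the zero-mean assumption buys, and show that it makes the division into datasets unnecessary. Let every observation have its own arbitrary target and interventional variances. The pooled distribution still determines the entire law of the post-intervention covariance matrices. It therefore identifies the DAG exactly as far as unlimited, separately labelled datasets would. Neither observational data nor faithfulness is needed. We give an estimator that uses $M^{O(1)}\log q$ observations on $q$ variables, where $M$ measures conditioning and signal strength, although the targets may range over all $2^q$ subsets. If the interventional means are unknown, one observation per intervention is insufficient and two suffice.

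*Keywords:* Directed acyclic graph; Gaussian mixture; Incidental parameters; Interventional data.

## 1 Introduction

### 1.1 Motivation and framework

Perturbation experiments help to orient the edges of a network, but the variables on which a perturbation acts are often unknown. Castelletti and Peluso (2022) model this situation with $K$ datasets, each having an unknown target $I_k$ and unknown variances $\phi_j^{(k)}$, $j\in I_k$. Their theory has two stages. Targets are detected as the size $n^{(k)}$ of each dataset grows, and the graph is then selected given the targets.

The first stage is unavailable when a drug acts on different genes in every patient or cell. Then $n^{(k)}=1$, and the targets and variances are incidental parameters in the sense of Neyman and Scott (1948). Pooling also creates false dependencies. Take $2\leftarrow1\to3$ with unit coefficients and noise variances, and let half of the observations have target $\{2,3\}$. The pooled partial covariance of $X_2$ and $X_3$ given $X_1$ is $1/4$.

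Their likelihood has a feature that looks like a mere normalization: intervened variables have mean zero. We ask whether this is enough to learn the network without ever learning the targets.

### 1.2 Related works

Most methods for uncertain interventions start from separate datasets (Eaton and Murphy, 2007; Squires et al., 2020; Gamella et al., 2022; Mascaro and Castelletti, 2023). Xu et al. (2026) solve a penalized likelihood problem exactly for the present model. They use an observational dataset and enumerate target patterns at a cost exponential in $K$. Guo et al. (2023) use pairs of observations from each environment, with mechanisms drawn independently across nodes.

For pooled data, He and Geng (2016) recover the structure among nodes that are never targeted, under faithfulness. Kumar and Sinha (2021) disentangle a mixture of interventions on a given network. The closest result is that of Kumar et al. (2024). They recover a mixture of a *fixed number* of *single-node* interventions, possibly soft, on a linear Gaussian model. To obtain the graph they also require an observational sample and interventional faithfulness. Their proof uses a general algorithm for Gaussian mixtures, and such algorithms must depend exponentially on the number of components (Moitra and Valiant, 2010). In our problem there can be as many components as observations.

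We borrow several ideas. Symmetry has been used to eliminate a nuisance distribution from univariate mixtures (Bordes et al., 2006; Butucea and Vandekerkhove, 2014). Successive removal of sinks is standard (see Ghoshal and Honorio, 2018), as is arc reversal (Shachter, 1986). Our screening step is in the spirit of Bresler (2015).

### 1.3 Contribution and structure of the paper

We prove that (i) an identity free of targets and interventional variances characterizes the nodes that can be placed last, with polynomial stability; (ii) pooling loses nothing for identification; (iii) the graph can be recovered from a sample whose size is logarithmic in $q$ and does not depend on the number of distinct interventions; (iv) the zero-mean assumption cannot be removed. The main difficulty is to show that no arrangement of interventions can make a wrong node satisfy the identity in (i).

Section 2 formulates the model, Section 3 states the results and Section 4 describes the estimator. Section 5 discusses limitations. All proofs are in the Supplementary Material below.

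## 2 Model formulation

### 2.1 Gaussian DAG-models and interventions

Let $\mathcal D$ be a DAG on $V=\{1,\dots,q\}$. For each node $j$, let $\beta_j=(\beta_{ji})_{i\in V}$ have support $\mathrm{pa}(j)$. An observation is generated by

$$X_j=Z_j\,\beta_j^\top X+\tau_j\varepsilon_j,\qquad j\in V,\tag{1}$$

with independent standard normal $\varepsilon_j$. If $j$ is not targeted, then $Z_j=1$ and $\tau_j^2=\sigma_j^2$. If it is targeted, then $Z_j=0$ and $\tau_j^2>0$ is arbitrary. The *mechanisms* $(\beta_j,\sigma_j^2)$ are shared, whereas $(Z,\tau)$ may change with every observation. This is Equation (4) of Castelletti and Peluso (2022).

For a source, that is, a node without parents, we set $Z_j=0$ and leave $\tau_j$ arbitrary. A node that is always targeted is regarded as a source. We write $e_j$ for coordinate vectors, $|\cdot|$ for the Euclidean norm and $\varphi(\cdot\,;s^2)$ for the $\mathcal N(0,s^2)$ density.

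### 2.2 Designs and representations

A *design* is a probability law $\nu$ with compact support in the positive definite matrices. For $n$ observations it is the empirical law of their $n$ covariance matrices. Its *pooled distribution* is

$$P_\nu=\int\mathcal N_q(0,\Sigma)\,\nu(d\Sigma).$$

The symbol $\mathbb E$ refers to $\Sigma\sim\nu$ and $X\mid\Sigma\sim\mathcal N_q(0,\Sigma)$.

A *representation* of $\nu$ is a DAG with mechanisms such that almost every $\Sigma$ arises from (1), and $\nu(Z_j=1)>0$ for every non-source $j$. Regressing each variable on its predecessors shows that $(Z,\tau)$ is a function of $\Sigma$. It also shows that $\nu$ and a topological order determine the representation. Unlimited data from each intervention would reveal $\nu$, but could not distinguish among its representations.

For a given node $j$, put $\Omega=\Sigma^{-1}$ and write $\Omega e_j=\Omega_{jj}e_j-\lambda$. The regression of $X_j$ on all other variables has coefficients $\lambda/\Omega_{jj}$ and residual variance $1/\Omega_{jj}$. Call $j$ *isolated* if $\lambda=0$ almost surely. Call it *terminal* if this regression is almost surely constant on $\{\lambda\ne0\}$. The constant regression of a non-isolated terminal node is again called its mechanism.

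**Lemma 2.1.** *Let $\nu$ have a representation.*

*(i) A node is terminal if and only if it is a sink in some representation.*

*(ii) The representation is unique if, for every edge $j\to c$, either $\tau_j$ is not almost surely constant on $\{Z_c=1\}$, or $j$ has parents and $\nu(Z_j\neq Z_c)>0$.*

*Proof.* See Supplementary Material, S1.

### 2.3 Separation

For $M\ge2$, a representation is *$M$-separated* if:

- **(a)** almost every $\Sigma$ has eigenvalues in $[1/M,M]$;
- **(b)** every nonzero $\beta_{ji}$ has modulus at least $1/M$;
- **(c)** each of the following numbers is either zero or at least $1/M$:
  - $\nu(Z_c=1)$, for every node $c$;
  - $\nu(Z_i=1,Z_c=0)$, for $i,c$ adjacent or with a common parent;
  - $\min_t\mathbb E[Z_c(\tau_j^{-2}-t)^2]$, for a source $j$ and a child $c$ of $j$.

Every representation is $M$-separated for all large $M$. Cancellations between paths are allowed. Condition (a) gives $\tau_j^2\in[1/M,M]$ and $|\beta_j|\le M$, so by (b) in-degrees are at most $M^4$.

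Condition (c) concerns at most two nodes at a time. If nodes are targeted independently with probability $1/2$, its nonzero frequencies are at least $1/4$, although an unperturbed observation has probability $2^{-q}$.

## 3 Theoretical properties of graph learning

An *$M$-candidate* for node $j$ is a pair $(\gamma,s^2)$ such that $\gamma\neq0$, $\gamma_j=0$, $|\gamma|\le M$, the nonzero entries of $\gamma$ have modulus at least $1/M$, and $s^2\in[1/M,M]$. For $t\in\mathbb R$ and $u\in\mathbb R^q$ with $u_j=0$, define

$$\Psi(t,u)=\mathbb E\Big[\big\{\gamma^\top X\,\sin(tX_j)-e^{-s^2t^2/2}X_j\sin(t\gamma^\top X)\big\}\cos(u^\top X)\Big].\tag{2}$$

This depends on the design only through $P_\nu$.

Suppose that $j$ is terminal with mechanism $(\gamma,s^2)$, and condition on $\Sigma$ and the other variables. If the mechanism operates, the two terms in braces have equal means. Otherwise both have mean zero, by symmetry. Hence $\Psi\equiv0$. The next proposition is a stable converse.

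**Proposition 3.1.** *There is an absolute constant $N$ with the following property. Let $\nu$ have an $M$-separated representation, let $j$ be non-isolated, and let $(\gamma,s^2)$ be an $M$-candidate. Suppose that $|\Psi(t,u)|\le M^{-N}$ for all $t$ and all $u$ with $u_j=0$ that are supported on a set of the form*

$$\mathrm{supp}(\gamma)\cup\mathrm{pa}(j)\cup\mathrm{pa}(m)\cup\{m,i\},\qquad m,i\in V.\tag{3}$$

*Then $j$ is terminal, and its mechanism is within $M^{-8}$ of $(\gamma,s^2)$ or $(-\gamma,s^2)$.*

*Proof.* See Supplementary Material, S2.

**Proposition 3.2.** *If $\nu$ and $\nu'$ have representations and $P_\nu=P_{\nu'}$, then $\nu=\nu'$.*

*Proof.* See Supplementary Material, S3.

Thus the pooled distribution determines the set of representations. Under Lemma 2.1(ii) it determines the DAG, its mechanisms and the joint law of $(Z,\tau)$.

For finitely supported designs, Proposition 3.2 follows from Yakowitz and Spragins (1968). With a new intervention for each observation, general designs arise as limits, and general centred Gaussian mixtures are not identifiable. Indeed, for $q=2$ the operator $4\partial_{\Sigma_{11}}\partial_{\Sigma_{22}}-\partial^2_{\Sigma_{12}}$ annihilates $\exp(-u^\top\Sigma u/2)$. Apply it to a smooth bump on the positive definite cone. The normalized positive and negative parts of the result are distinct designs with the same pooled distribution.

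Our main result is a finite-sample guarantee. We take $q\geq2$ and $0<\delta<1/2$.

**Proposition 3.3.** *There is an absolute constant $C$ with the following property. Let $X^{(k)}\sim\mathcal N_q(0,\Sigma^{(k)})$, $k=1,\dots,n$, be independent observations from (1). Suppose that every representation of $\nu=n^{-1}\sum_k\delta_{\Sigma^{(k)}}$ is $M$-separated and has in-degrees at most $d$, where $1\le d\le M^4$. If*

$$n\ge M^C\log(q/\delta),$$

*then, with probability at least $1-\delta$, the estimator of Section 4 returns the DAG of a representation, with each mechanism accurate to $M^{-8}$, in $nq^4M^{O(d^2)}$ operations.*

*Proof.* See Supplementary Material, S4.

Under Lemma 2.1(ii), the assumptions concern only the generating model and the output is the true DAG. Otherwise they concern all compatible orders, as in van de Geer and Bühlmann (2013). Any desired accuracy is obtained by increasing $M$.

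The targets and variances may be any fixed sequence satisfying these assumptions. Interventional observations need not form a vanishing fraction, and two nodes need never be spared together. Both conditions appear in Proposition 3.3 of Castelletti and Peluso (2022). The sample size remains polynomial for dense graphs whenever $M$ is polynomial in $q$.

**Proposition 3.4.** *(i) The factor $\log q$ in Proposition 3.3 is necessary, already for $M=3$.*

*(ii) Allow intervened variables to have arbitrary unknown means. Suppose that an estimator, given one observation from each of $n$ interventions, returns the empty DAG with probability above $1/2$ whenever that DAG is true and (a) holds. Then it also does so for every zero-mean model satisfying (a).*

*(iii) With arbitrary means and two observations from each of $n$ interventions, the conclusion of Proposition 3.3 holds.*

*Proof.* See Supplementary Material, S5.

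## 4 Estimation scheme

The inputs are the observations, $M$ and $d$. Put

$$\Gamma_{ci}(u)=\mathbb E[X_cX_i\cos(u^\top X)],$$

and denote sample averages by hats. Choose a large absolute constant $C_0$, and then a sufficiently larger one $C_1$. For each support, frequencies range over a grid of mesh $M^{-C_1}$ in the ball of radius $M^{C_0}$. Candidates range over an $M^{-C_1}$-net of the $M$-candidates with that support.

**Screening.** For each node $c$, start a list $\mathcal P_c$ with the empty set. For each listed $S$ with $|S|<d$, add $S\cup\{i\}$ whenever $i\notin S\cup\{c\}$ and $|\widehat\Gamma_{ci}(u)|\ge M^{-C_0}$ at some grid point $u$ supported on $S$.

**Elimination.** Start with $A=V$ and repeat until $A$ is empty.

1. If some $j\in A$ has $|\widehat\Gamma_{ji}(0)|\le M^{-8}$ for all $i\in A\setminus\{j\}$, record it as a source and remove it.
2. Otherwise, find $j\in A$ and a net candidate $(\gamma,s^2)$ satisfying the conditions below. Record this mechanism and remove $j$.
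   - The support of $\gamma$ belongs to $\mathcal P_j$ and is contained in $A$.
   - $\sum_i\gamma_i\widehat\Gamma_{ji}(0)>0$.
   - $|\widehat\Psi(t,u)|\le M^{-N}/2$ at every grid point with $u$ supported on $(\mathrm{supp}(\gamma)\cup S\cup S'\cup\{m,i\})\cap(A\setminus\{j\})$, for all $m,i\in A$, $S\in\mathcal P_j$ and $S'\in\mathcal P_m$.

## 5 Discussion

Centring the interventional distributions reduces the required dataset size from two to one. It allows the graph to be learned while the individual targets remain uncertain.

The estimator is a theoretical construction. We have not computed the exponent $C$, and the running time is exponential in $d^2$. We do not know whether time polynomial in both $q$ and $M$ is attainable. When there are several representations, the one returned need not be the sparsest. We make no claim about the posterior of Castelletti and Peluso (2022) for small datasets. Proposition 3.2 suggests studying a hierarchical version of their prior, in which the joint law of targets and variances is unknown.

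## SUPPLEMENTARY MATERIAL

Words such as "first" and "before" refer to a fixed topological order. The letter $C$ denotes absolute constants.

### S1 Terminal nodes and proof of Lemma 2.1

Let $F(j)$ consist of the children of $j$, together with $j$ itself if it has parents. From $\Omega=\sum_i\tau_i^{-2}(e_i-Z_i\beta_i)(e_i-Z_i\beta_i)^\top$ we obtain

$$\Omega_{jj}=\tau_j^{-2}+\sum_{c:\,j\to c}Z_c\frac{\beta_{cj}^2}{\sigma_c^2},\qquad \lambda=\sum_{i\in F(j)}Z_i\rho_i.\tag{4}$$

Here $\rho_j=\beta_j/\sigma_j^2$, and for a child $c$,

$$\rho_c=\beta_{cj}(e_c-b_c)/\sigma_c^2,\qquad b_c=\beta_c-\beta_{cj}e_j.$$

The last nonzero entry of $\rho_c$ is at $c$, and that of $\rho_j$ is before $j$. Hence these vectors are linearly independent. Each $Z_i$, $i\in F(j)$, equals one with positive probability. This gives the following criterion.

**(T)** *Node $j$ is terminal if and only if the $Z_i$, $i\in F(j)$, coincide almost surely and $\tau_j$ is almost surely constant where they equal one.*

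*Proof of Lemma 2.1.* (i) Sinks are terminal by (T). Conversely, let a terminal node $j$ have first child $c$. Move $j$ forward in the order until it immediately precedes $c$. On $\{Z_c=1\}$, the pair $(X_j,X_c)$ has one fixed linear Gaussian conditional law given its predecessors. On $\{Z_c=0\}$, its members are independent of each other and of the predecessors. Factorizing in the order $c,j$ therefore gives another representation, with $j$ one place later. Terminality depends only on $\nu$, so we can repeat this until $j$ has no children.

(ii) By (T), in every ancestral subgraph the terminal nodes are exactly the sinks. The last node of any other representation is terminal, hence a sink of $\mathcal D$. Delete it and repeat. The two representations share a topological order, so they coincide. ∎

**Lemma S.1.** *Consider an $M$-separated representation and an event $\mathcal E$ on which $\lambda$ is not almost surely zero. Let $i$ be the first element of $F(j)$ with $\nu(\mathcal E\cap\{Z_i=1\})>0$. Put $v=\beta_j$ if $i=j$, and $v=\beta_{ij}e_i$ otherwise. Then $e_j^\top\Sigma v\ge M^{-3}Z_i$ almost surely on $\mathcal E$.*

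*Proof.* If $i=j$, then $e_j^\top\Sigma v=Z_j\beta_j^\top\Sigma\beta_j$. Otherwise, on $\mathcal E$ all edges into $j$ and into its children before $i$ are cut. Thus $X_j$ is independent of the other predecessors of $i$, and $e_j^\top\Sigma v=Z_i\beta_{ij}^2\tau_j^2$. ∎

Take $\mathcal E$ to be the whole space and note that $\|v\|_1\le M^3$. For non-isolated $j$ we get

$$\mathbb E[X_j\,v^\top X]\ge M^{-4},\qquad \max_{i\ne j}|\mathbb E X_jX_i|\ge M^{-7}.\tag{5}$$

Averaging the first formula in (4), with $\Omega_{jj}\le M$, also shows that $j$ has at most $M^5$ children.

### S2 Proof of Proposition 3.1

We project onto subspaces of bounded dimension, where the hypothesis becomes a differential equation. The subspaces are chosen so that suitable Taylor coefficients are averages of terms of one sign. This rules out cancellation between interventions.

#### Conventions

Suppose that no $N$ works, and take a counterexample for each $N$. All objects, including $q$ and $M$, now depend on $N$. We pass to subsequences so that the same case below always applies.

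A sequence is *moderate* if it is eventually bounded in modulus by $M^C$ for some $C$. It is *negligible*, written $\approx0$, if it is eventually bounded in modulus by $M^{-C}$ for every $C$. The vocabulary is borrowed from Colombeau (1984). Square roots and moderate multiples of negligible sequences are negligible. It suffices to show that $j$ is terminal, with mechanism $\approx(\pm\gamma,s^2)$.

A function $T$ of $\Sigma$ with a moderate uniform bound is called negligible if $\mathbb E|T|\approx0$. By Cauchy–Schwarz, $T^2\approx0$ implies $T\approx0$.

A sequence of Schwartz functions in dimension at most five is moderate, or negligible, if each fixed Schwartz seminorm is. Both classes are preserved by Fourier transformation and by integrating out variables. They are also preserved by differential operators of bounded order whose coefficients are moderate polynomials of bounded degree. We use two further facts.

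- **(F1)** A moderate function with negligible supremum is negligible. This follows by iterating $\|\partial f\|_\infty^2\le C\|f\|_\infty\|\partial^2f\|_\infty$ and using $|x^\alpha f|^2=|f|\,|x^{2\alpha}f|$.
- **(F2)** If $f$ is moderate, $\ell$ is a linear form with $1/|\ell|$ moderate, and $\ell f\approx0$, then $f\approx0$. Indeed, in orthonormal coordinates with $\ell=|\ell|x_1$, we have $f(x)=|\ell|^{-1}\int_0^1\partial_1(\ell f)(rx_1,x_2,\dots)\,dr$. Now apply (F1).

#### A differential equation

Put $\omega=s^{-2}$ and $\eta=\omega\gamma$. The nonzero entries of $\eta$ have modulus at least $M^{-2}$.

Let $U$ be a subspace of dimension at most four that contains $\gamma$ and consists of vectors $u$ covered by the hypothesis. Every subspace used below has these properties. Let $W$ be the orthogonal projection of $X$ on $U$, and let $p(x,w)$ be the pooled density of $(X_j,W)$. It is moderate by (a). A superscript $o$ denotes the odd part in $x$.

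With $H(w)=\int xp(x,w)\,dx$, set

$$R=(\gamma^\top w)\,p^o-\tfrac12H(w)\{\varphi(x-\gamma^\top w;s^2)-\varphi(x+\gamma^\top w;s^2)\}.$$

This function is moderate. Since $X$ and $-X$ have the same law, its Fourier transform on $\mathbb R\times U$ is $\sqrt{-1}\,\Psi$. By (F1), $R\approx0$. The operator

$$\mathcal L=(\partial_x+\omega x)^2-(\eta^\top w)^2$$

annihilates both normal densities in $R$. Applying it and dividing by $\gamma^\top w$ through (F2) gives

$$\mathcal Lp^o\approx0.\tag{6}$$

Write the density of $(X_j,W)$ given $\Sigma$ as

$$p_\Sigma=\kappa\exp\{-(\omega+\xi)x^2/2+x\,l^\top w-Q(w)/2\},$$

where $l\in U$ and $Q$ is a quadratic form. The quantities $\kappa^{\pm1},\xi,l,Q$ depend on $\Sigma$ and $U$ and have moderate uniform bounds. Put $\langle T\rangle=\mathbb E[\kappa T]$. Then

$$e^{\omega x^2/2}\mathcal Lp^o=\{\partial_x^2-(\eta^\top w)^2\}\big\langle e^{-\xi x^2/2-Q(w)/2}\sinh(x\,l^\top w)\big\rangle .$$

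Expand at the origin. The terms of degrees $(3,1)$ and $(1,3)$ in $(x,w)$ give, respectively,

$$\langle\xi^2l\rangle\approx0,\tag{7}$$

$$\big\langle(l^\top w)^3-(\eta^\top w)^2\,l^\top w+\tfrac32\xi\,(l^\top w)Q(w)\big\rangle\approx0.\tag{8}$$

Relation (8) holds coefficient by coefficient.

#### An auxiliary step

Suppose that $m$ is after $j$, that $\gamma_m\ne0$, and that $U$ contains $e_m$ and is supported on nodes up to $m$. Write $w=ze_m+w'$ with $w'\perp e_m$, and put $y=\eta^\top w'$. Split $p=p_0+p_1$ according to the value of $Z_m$.

**Claim.** *Let $v\in U$ be moderate, with $v_m=0$ and $e_j^\top\Sigma v\ge0$ on $\{Z_m=0\}$. If $\mathcal Lp_0^o\approx0$, then $\mathbb E[(1-Z_m)e_j^\top\Sigma v]\approx0$.*

Given $\Sigma$ with $Z_m=0$, the variable $X_m$ is independent of its predecessors. Hence $p_0$ is even in $z$, and the part of $\mathcal Lp_0^o$ that is odd in $z$ equals $-2\eta_mzy\,p_0^o$. By (F2), $yp_0^o\approx0$. Therefore

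$$\{(\partial_x+\omega x)^2-\eta_m^2z^2\}p_0^o\approx0.$$

Multiply by $v^\top w'$ and integrate over $w'$. It follows that

$$(\partial_x^2-\eta_m^2z^2)\,\mathbb E\big[T\,x\,e^{-\chi x^2/2-z^2/(2\tau_m^2)}\big]$$

has negligible Taylor coefficients at the origin, where

$$\chi=\Sigma_{jj}^{-1}-\omega,\qquad T=(1-Z_m)\,e_j^\top\Sigma v\;\Sigma_{jj}^{-3/2}\tau_m^{-1}\ge0.$$

The coefficient of $x^3$ gives $\mathbb E[T\chi^2]\approx0$. That of $xz^2$ gives $\eta_m^2\,\mathbb ET\approx\frac32\mathbb E[T\chi\tau_m^{-2}]$. The right side is negligible by Cauchy–Schwarz. Thus $\mathbb ET\approx0$, which proves the Claim.

#### Case 1: $j$ has no children

Then $j$ is terminal and has parents. Take $U=\mathrm{span}(\gamma,\beta_j)$. Here $l=Z_j\rho_j$, and $\xi=\sigma_j^{-2}-\omega$ on $\{Z_j=1\}$. By (7), $\sigma_j^{-2}\approx\omega$. By (8), the polynomial

$$(\rho_j^\top w)\,\{(\rho_j-\eta)^\top w\}\,\{(\rho_j+\eta)^\top w\}$$

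is negligible. In bounded dimension, the norm of a product of three linear forms is comparable to the product of their norms. Hence $\eta\approx\pm\rho_j$, as required.

From now on, $c$ denotes the last child of $j$.

#### Case 2: the last node $m$ in $\mathrm{supp}(\gamma)$ is after $c$

We show that this is impossible. Take $v$ from (5); it is supported before $m$. Let $U=\mathrm{span}(e_m,\gamma,\beta_m,v)$, and use the notation of the Claim.

We first prove that $p_1^o\approx0$. If $m$ is a source, then $p_1=0$. Otherwise, put $\mu=\beta_m^\top w'$ and $\sigma=\sigma_m$. Since $m$ is not a child of $j$, we have $p_1=f(x,w')\varphi(z-\mu;\sigma^2)$ with $f$ moderate.

Let $\overline{\mathcal L}$ be $\mathcal L$ with $z$ replaced by $-z$. Then

$$\overline{\mathcal L}\mathcal L=P_0+z^2P_1+\eta_m^4z^4,$$

where the operators $P_0,P_1$ do not involve $z$. Apply $\overline{\mathcal L}$ to (6) and take the part odd in $z$. This removes $p_0$ and gives

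$$\{\varphi(z-\mu;\sigma^2)-\varphi(z+\mu;\sigma^2)\}\,(P_0f^o+z^2P_1f^o+\eta_m^4z^4f^o)\approx0.$$

For each $(x,w')$, evaluate at $z=|\mu|+r\sigma$, $r=1,2,3$. At these points the first factor has modulus at least $(C\sigma)^{-1}\min(1,|\mu|/\sigma)$. The three values of $z^2$ differ by at least $3\sigma^2$. A second divided difference in $z^2$ shows that $\min(1,|\mu|/\sigma)|f^o|$ has negligible supremum.

Multiplying by $\max(\mu^2,\sigma|\mu|)|f^o|$, which has moderate supremum, gives the same conclusion for $|\mu f^o|^2$. By (F1) and (F2), $f^o\approx0$. Thus $p_1^o\approx0$.

Integrating $p_1^o$ against $x\,v^\top w$ gives $\mathbb E[Z_me_j^\top\Sigma v]\approx0$. Also, (6) now gives $\mathcal Lp_0^o\approx0$, so the Claim applies. Adding the two conclusions yields $\mathbb E[X_jv^\top X]\approx0$, contrary to (5).

#### Case 3: $\gamma$ is supported on nodes up to $c$

Put $Z=Z_c$ and $a=\beta_{cj}/\sigma_c^2$. Changing the sign of $\gamma$ only changes the sign of $\Psi$, so assume that $a\eta_c\ge0$. Let $\eta'=\eta-\eta_ce_c$ and $U_0=\mathrm{span}(e_c,\eta')$.

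**Step 1: on $\{Z=1\}$, the regression of $X_j$ nearly lies in $U_0$.**

Let $S$ be the union of the supports of the vectors $\rho_i$, $i\in F(j)$. It has moderate size and contains no node after $c$. For $i\in S$, take

$$U=U_i=\mathrm{span}(e_c,\eta',b_c,e_i).$$

As $b_c\in U$, the density $p_\Sigma$ is a function of $(x,w')$ times $\varphi(z-Z(\beta_{cj}x+b_c^\top w');\tau_c^2)$. Consequently $l_c=aZ$. Coordinate $c$ of (7) gives $Z\xi\approx0$. Evaluating (8) at $e_c$ then gives $\langle Z\rangle a(a^2-\eta_c^2)\approx0$. Hence $\eta_c\approx a$, and in particular $\gamma_c\ne0$.

On $\{Z=0\}$ we have $\partial_zQ=2z/\tau_c^2$. Differentiate (8) in the direction $e_c$, at a moderate $w\in U$ with $\eta^\top w=0$. Using $Z\xi\approx0$, we obtain

$$a\langle Z(l^\top w)^2\rangle+w_c\big\langle(1-Z)\,\xi\,l^\top w\,\tau_c^{-2}\big\rangle\approx0.\tag{9}$$

For unit $w\in U_i$ orthogonal to $U_0$, the second term vanishes, so $Z\,l^\top w\approx0$.

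Let $\theta=\lambda/\Omega_{jj}$ be the full regression vector, and let $\theta_U=l/(\omega+\xi)$ be the regression vector on $U$. Then $\theta_U$ is the projection of $\theta$ on $U$ in the inner product defined by $\Sigma$, and

$$(\omega+\xi)^{-1}=\Omega_{jj}^{-1}+\|\theta-\theta_U\|_\Sigma^2.\tag{10}$$

We have shown that $Z\,\mathrm{dist}(\theta_{U_i},U_0)\approx0$, so $Z(\theta_{U_i}-\theta_{U_0})\approx0$. Since $e_i^\top\Sigma(\theta-\theta_{U_i})=0$, it follows that $Z\,e_i^\top\Sigma(\theta-\theta_{U_0})\approx0$. This is uniform in $i$, because $i$ may be chosen arbitrarily for each $N$. Therefore

$$Z\|\theta-\theta_{U_0}\|_\Sigma^2=Z\sum_{i\in S}\theta_i\,e_i^\top\Sigma(\theta-\theta_{U_0})\approx0.$$

The same holds with any $U\supseteq U_0$ in place of $U_0$. Apply (10) first to $U_i$ and then to such a $U$. This gives

$$Z(\Omega_{jj}-\omega)\approx0,\qquad Z\xi\approx0,\qquad Zl\approx Z\lambda\approx Z(ae_c+\zeta\eta').\tag{11}$$

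Here $\zeta$ is a moderate scalar function of $\Sigma$, and we used $\lambda_c=aZ$ from (4). By (11), the derivation of (9) is valid for all our subspaces $U\supseteq U_0$ supported on nodes up to $c$.

**Step 2: $Z(\lambda-\eta)\approx0$.**

This follows from (11) if $\eta'=0$. Otherwise, let $h$ be the last node in the support of $\eta'$.

- If $h$ is after $j$, take $U=\mathrm{span}(e_c,\eta',e_h,\beta_h-\beta_{hj}e_j)$. On $\{Z=0\}$, factoring off $X_c$ and then $X_h$ gives $l_h=Z_h\beta_{hj}/\tau_h^2$.
- If $h$ is before $j$, take $U=\mathrm{span}(e_c,\eta',e_h,\beta_j)$. On $\{Z=0\}$, factoring off $X_c$ and then $X_j$ gives $l_h=Z_j\beta_{jh}/\tau_j^2$.

In either case, on $\{Z=0\}$ we have $l_c=0$, and $l_h$ does not change sign. Coordinate $h$ of (7), together with $Z\xi\approx0$, gives $\langle(1-Z)\xi^2|l_h|\rangle\approx0$. Hence $(1-Z)\xi l_h\approx0$.

Apply (9) to $w=e_h-(\eta_h/\eta_c)e_c$. Its second term is now negligible, so $Z\,l^\top w\approx0$. By (11) and $\eta_c\approx a$, this says that $Z(\zeta-1)\eta_h\approx0$. Since $|\eta_h|\ge M^{-2}$, Step 2 follows.

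**Step 3: $Z_i\le Z$ almost surely for all $i\in F(j)$.**

Suppose not, and apply Lemma S.1 to $\mathcal E=\{Z=0\}$. The resulting $v$ is supported before $c$. By (c),

$$\mathbb E[(1-Z)e_j^\top\Sigma v]\ge M^{-4}.$$

Take $U=\mathrm{span}(e_c,\eta',v)$. Direct differentiation gives

$$\mathcal Lp_\Sigma=\{(l^\top w-\xi x)^2-\xi-(\eta^\top w)^2\}\,p_\Sigma.$$

By (11) and Step 2, $\mathcal Lp_1\approx0$. The operator $\mathcal L$ commutes with reflection in $x$, so (6) gives $\mathcal Lp_0^o\approx0$. The Claim with $m=c$ contradicts the lower bound above.

**Step 4: $j$ is terminal.**

Suppose that $\nu(Z_i\ne Z)>0$ for some $i\in F(j)$, and take the last such $i$. By Step 3 and (c), both $\{Z=1,Z_i=0\}$ and $\{Z=1,Z_i=1\}$ have probability at least $1/M$. Consider the coordinate of $\lambda$ at the last nonzero position of $\rho_i$. By (4), it is constant on each of these events, and the two constants differ by at least $M^{-2}$. This contradicts Step 2.

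Thus all $Z_i$, $i\in F(j)$, equal $Z$. If $j$ has parents, then $\tau_j=\sigma_j$ on $\{Z=1\}$. If $j$ is a source, then (4) and (11) give $\min_t\mathbb E[Z(\tau_j^{-2}-t)^2]\approx0$, and by (c) this number is eventually zero. By (T), $j$ is terminal.

Finally, $\nu(Z=1)\ge1/M$, so (11) and Step 2 show that its mechanism is $\approx(\gamma,s^2)$. This contradicts the choice of counterexamples. ∎

### S3 Proof of Proposition 3.2

We use induction on $q$, the case $q=0$ being trivial. Let $j$ be a sink in a representation of $\nu'$. By (5), $j$ is isolated for one design exactly when it is isolated for the other.

If it is not isolated, let $(\gamma,s^2)$ be its mechanism under $\nu'$. Then $\Psi\equiv0$ under both designs. Proposition 3.1 applies for all large $M$, so $j$ is terminal for $\nu$ with mechanism $(\pm\gamma,s^2)$. The sign is positive because $\mathbb E[X_j\gamma^\top X]>0$. By Lemma 2.1, we may take $j$ to be a sink in both representations.

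With $w=x_{V\setminus\{j\}}$, each pooled density has the form

$$\varphi(x_j-\gamma^\top w;s^2)f(w)+\int\varphi(x_j;\phi)\,g(w,d\phi).$$

Here $f$ is the contribution of $\{Z_j=1\}$ to the marginal density of $w$, and the first term is absent if $j$ is isolated. Likewise, $g(\cdot,J)$ is the contribution of $\{Z_j=0,\tau_j^2\in J\}$.

The odd part in $x_j$ determines $f$ off a hyperplane, hence everywhere by continuity. The Fourier transform of the remaining term in $x_j$ is $\int e^{-\phi t^2/2}g(w,d\phi)$. By uniqueness of Laplace transforms, it determines $g(w,\cdot)$ for every $w$.

Each of $f$ and $g(\cdot,J)$, for $J$ Borel, is zero or a multiple of the pooled density of a representable design on $V\setminus\{j\}$. By induction, the corresponding measures on covariance submatrices agree under $\nu$ and $\nu'$. Together with the mechanism of $j$, these measures determine the design. ∎

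### S4 Proof of Proposition 3.3

**Sampling error.** All frequency vectors used have at most $3d+2$ nonzero entries. Over all possible supports there are therefore $(qM)^{O(d)}$ averages. Their summands are independent and bounded in modulus by $|X_cX_i|$ or by $|\gamma^\top X|+|X_j|$. They have sub-exponential norms at most $M^C$. Since $d\le M^4$, Bernstein's inequality and a union bound show that, for the stated $n$, all averages are within $M^{-C_1}$ of their expectations with probability at least $1-\delta$. We work on this event.

**Discretization.** The formula

$$\mathbb E[b^\top X\sin(v^\top X)\mid\Sigma]=b^\top\Sigma v\;e^{-v^\top\Sigma v/2},$$

applied with $v=te_j\pm u$ and $v=t\gamma\pm u$, gives

$$|\Psi(t,u)|\le M^C(1+r)e^{-r^2/M^C},\qquad r=|(t,u)|.$$

For large $C_0$, this is below $M^{-N}$ outside the grid's ball. Inside the ball, $\Gamma$ and $\Psi$ are Lipschitz in all their arguments, including $(\gamma,s^2)$, with constant $M^{C+2C_0}$. Choose $C_1$ so that sampling and discretization errors together are below $\frac14\min(M^{-N},M^{-C_0},M^{-12})$.

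**The lists contain all parent sets.** Fix any representation, a node $c$ and $S\subsetneq\mathrm{pa}(c)$. Split $\beta_c=\beta'+\beta''$ into its parts on and off $S$, and put $Y'=\beta'^\top X$ and $Y''=\beta''^\top X$. Define

$$G(t)=\sum_i\beta''_i\,\Gamma_{ci}(t\beta')=\mathbb E[Z_c(Y'+Y'')Y''\cos(tY')].$$

If $S$ is empty, then $G(0)\ge M^{-4}$. Otherwise, Fourier inversion gives

$$\int G(t)\,dt=2\pi\,\mathbb E\big[Z_c\,\varphi(0;\beta'^\top\Sigma\beta')\operatorname{Var}(Y''\mid Y',\Sigma)\big]\ge M^{-6}.$$

The conditional variance here is at least $|\beta''|^2/M$, because the two supports are disjoint. Moreover, $|G(t)|\le M^C(1+t^2)e^{-t^2/(2M^3)}$.

In both cases, $|\Gamma_{ci}(t\beta')|\ge M^{-C}$ for some $|t|\le M^C$ and some $i\in\mathrm{pa}(c)\setminus S$. For large $C_0$, screening therefore extends $S$ by a parent. By induction, $\mathrm{pa}(c)\in\mathcal P_c$.

**The lists are short.** Cauchy–Schwarz gives $|\sum_ib_i\Gamma_{ci}(u)|\le M|b|$ for every vector $b$, so $\sum_i\Gamma_{ci}(u)^2\le M^2$. Each grid point thus extends a given set in at most $4M^{2+2C_0}$ ways. There are $M^{O(d)}$ grid points per set and at most $d$ successive extensions. Hence $|\mathcal P_c|\le M^{O(d^2)}$.

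There are $q$ elimination rounds, each examining at most $q^3M^{O(d^2)}$ averages. This gives the running time.

**Elimination is correct.** We maintain the following invariant. Some representation has a topological order that ends with the removed nodes, in reverse order of removal. Their recorded parent sets are exact, and their recorded mechanisms are accurate to $M^{-8}$. The restriction of this representation to $A$ is an $M$-separated representation of the marginal design $\nu_A$.

By (5), the first rule detects exactly the isolated nodes of $\nu_A$. If there are none, any sink has a mechanism $(\beta_j,\sigma_j^2)$ with $\Psi\equiv0$ and $\mathbb E[X_j\beta_j^\top X]\ge M^{-4}$. Its nearest net point satisfies the second rule, so the procedure does not stop prematurely.

Conversely, the lists contain all parent sets, so any accepted candidate satisfies the hypothesis of Proposition 3.1 for $\nu_A$. Its node is therefore terminal, with mechanism within $M^{-8}$ of $(\pm\gamma,s^2)$. The negative sign would give $\mathbb E[X_j\gamma^\top X]\le-M^{-4}+M^{-7}$, which the sign test excludes. The supports agree because nonzero entries of both vectors have modulus at least $1/M$.

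By Lemma 2.1(i), $\nu_A$ has a representation with the selected node last. Appending the previously removed nodes gives a representation of $\nu$ and restores the invariant. ∎

### S5 Proof of Proposition 3.4

(i) Consider the $q-1$ models with a single edge $1\to j$ of weight $1/2$, unit noise variances and no interventions. All their representations are $3$-separated, and their skeletons differ. Their pairwise Kullback–Leibler divergences are bounded by an absolute constant. Fano's inequality then requires $n$ to be at least of order $\log q$.

(ii) Given covariances $\Sigma^{(1)},\dots,\Sigma^{(n)}$ satisfying (a), draw independent vectors $m^{(k)}\sim\mathcal N_q(0,\Sigma^{(k)}-M^{-1}\mathrm{Id})$. On the empty DAG, let intervention $k$ target every node, with mean vector $m^{(k)}$ and variances $1/M$. For every choice of means, the estimator returns the empty DAG with probability above $1/2$. Averaged over the means, the sample has law $\bigotimes_k\mathcal N_q(0,\Sigma^{(k)})$, which proves the assertion.

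(iii) The difference of the two observations from intervention $k$, divided by $\sqrt2$, has law $\mathcal N_q(0,\Sigma^{(k)})$. Apply Proposition 3.3 to these differences. ∎
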